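# How Much Must a Representation Learn? An Exact Trade-off Between Width and Information under Spiked Covariance

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the spiked single-index model

$$f_\mu(x)=\sigma_*\Big(\tfrac{1}{\sqrt{1+\theta}}\langle x,\mu\rangle\Big),\qquad x\sim\mathcal N(0,I_d+\theta\mu\mu^\top),\qquad 1+\theta\asymp d^\beta,\quad\beta\in[0,1),$$

where $\mu$ is a uniformly random unit vector and $\sigma_*$ has Hermite coefficients $\alpha_j$. A learner selects one of $e^B$ feature spaces of dimension $N$, by any rule, and then fits a linear readout. Let $m=d/(1+\theta)$ be the effective dimension. If $B/m\to b$ and $m^\ell\ll N\le m^{\ell+1-\varepsilon}$ for an integer $\ell\ge0$, we prove that the smallest possible average approximation error converges to

$$\sum_j\alpha_j^2\,\mathbb P\big(\mathrm{Binomial}(j,s)>\ell\big).$$

Here $s=1/(1+2b)$ when $\beta>0$, and $s=e^{-2b}$ when $\theta=0$. The features are arbitrary for $\beta<1/2$. For $\beta\ge1/2$ they must depend only on $x/\|x\|$, and the formula fails without this restriction.

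Under the same restriction, the formula also gives the optimal risk of kernel ridge regression when the kernel is selected from $e^B$ kernels with diagonal at most one. The ridge is fixed and positive, and the sample size takes the place of $N$. For this class, the condition $\beta\ge1-1/p$ for learning a degree-$p$ link from $O(d)$ samples remains necessary whenever $B=O(m)$, and disappears once $B/m\to\infty$.

## 1 Introduction

**Between fixed and learned features.** Ba, Erdogdu, Suzuki, Wang and Wu [BES+23] use the model

$$x\sim P_\mu:=\mathcal N(0,I_d+\theta\mu\mu^\top),\qquad f_\mu(x)=\sigma_*(z),\qquad z:=\frac{\langle x,\mu\rangle}{\sqrt{1+\theta}},\tag{1.1}$$

to compare two learners given $n\asymp d$ samples. Inner-product kernel ridge regression (KRR) has threshold $\beta=1-1/p$ for a link of degree $p$. A two-layer network with a trained first layer succeeds when $\beta>1-1/k$, where $k\le p$ is the information exponent.

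The kernel in this comparison knows nothing about $\mu$, while the network may adjust $d^{1+\varepsilon}$ real weights. Many methods lie in between. One can tune a kernel, search over architectures, prune a random network, or train a few hidden weights at finite precision. Each selects a representation from a finite list. One might hope that moderate adaptation, combined with a wide readout, would already improve the kernel threshold.

**Prior results.** Two lines of work bear on this hope.

- **Fixed features.** Dimension arguments show that a small linear space cannot approximate many nearly orthogonal targets [YS19, KMS20, HSSV21]. The closest result we know for spiked inputs is due to Wang [Wan26], who fixes the spike and hides a component of the target orthogonal to it. Selection among $J$ spaces is handled there by pooling them into one space of dimension $JN$. For a polynomial link, this loses its force at polynomially large $J$.

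- **Learned features.** Particular training procedures on spiked data are analyzed in [BES+23, MHWSE23, YMS26]. These analyses do not bound what other representations of the same size could achieve.

Model (1.1) presents a further difficulty. The input law changes with the target, so there is no common norm in which to run a dimension argument.

> *How small can the risk be if the representation has width $N$ and may learn $B$ nats about the task?*

### 1.1 Our Contributions

Let $m=d/(1+\theta)$. Our results allow arbitrary Borel features when $\beta<1/2$, and scale-invariant features when $\beta\ge1/2$.

- For learned features, we determine the limiting optimal error whenever $B/m$ converges and $m^\ell\ll N\le m^{\ell+1-\varepsilon}$ (Theorem 5). The lower bound covers every architecture with a linear readout, every training rule and every sample size. To our knowledge, the formula is new even for isotropic inputs.

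- For KRR with a learned kernel of diagonal at most one and a fixed positive ridge, we obtain the same formula with $n$ in place of $N$ (Theorem 3). Selecting among $e^{o(m)}$ such kernels does not improve on the risk found in [BES+23] for one inner-product kernel.

Thus information and width cannot be exchanged at the level of exponents. Fitting a degree-$p$ link requires either $m^{p-o(1)}$ readout weights or $\Omega(m)$ nats of feature learning. Both lower bounds follow from one large-deviation estimate: for any single feature space, we bound the measure of the directions $\mu$ that it serves well, with the optimal exponent (Theorem 6).

**Related works.** The effective dimension comes from [GMMM20], and [DD24] analyzes shallow random features under a spike. For a linear link, our values $e^{-2b}$ and $1/(1+2b)$ have information-theoretic precedents. The first is the Gaussian distortion-rate function [CT06]. The second agrees with the variance $1/(2B)$ for estimating a small correlation from $B$ communicated nats [HLPS19]. Those results do not involve a readout with polynomially many unrestricted real weights.

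We borrow several ideas. Selecting the best of many random directions is classical source coding. Enlarging an exponentially small set by isoperimetry is the blowing-up method [AGK76]. Making two variables independent by conditioning on a third is in the spirit of [Wyn75]. We also use random projection of kernels [BBV06] and a leave-one-out bound [Zha03], both reproved below.

## 2 Preliminaries: Problem Setting and Assumptions

**Notations.** Limits are taken as $d\to\infty$, logarithms are natural, and $a\ll a'$ means $a/a'\to0$. The uniform probability measure on $\mathbb S^{d-1}$ is $\tau$. The orthonormal Hermite polynomials for the standard Gaussian measure $\gamma$ are $h_j$. Constants $c,C$ may depend on any fixed parameter, but not on $d$.

### 2.1 Basic Assumptions

Either $\theta\asymp d^\beta$ with $\beta\in(0,1)$, or $\theta\ge0$ is constant, in which case we set $\beta=0$. The direction $\mu$ has law $\tau$. The link $\sigma_*=\sum_j\alpha_jh_j$ is any fixed element of $L^2(\gamma)$. For a class $\mathcal F$ of functions, write

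$$\mathcal R(\mathcal F,\mu):=\inf_{f\in\mathcal F}\|f-f_\mu\|^2_{L^2(P_\mu)}.$$

For the classes used below, the strict sublevel sets of $\mathcal R(\mathcal F,\cdot)$ are projections of Borel sets, and hence are $\tau$-measurable.

**Definition 1** (Admissibility). *If $\beta<1/2$, every Borel function $f:\mathbb R^d\to\mathbb R$ is admissible. If $\beta\ge1/2$, we also require $f(cx)=f(x)$ for all $c>0$. A linear space is admissible if all its elements are. A positive semidefinite kernel $k$ is admissible if $k(x,x)\le1$ and its reproducing kernel Hilbert space $\mathcal H_k$ is separable and admissible.*

Features and kernels may depend on $d$, $\theta$ and $\sigma_*$.

**Definition 2** (Trade-off curve). *For an integer $\ell\ge0$ and for $b\ge0$, set*

$$D_\ell(s):=\sum_j\alpha_j^2\,\mathbb P\big(\mathrm{Binomial}(j,s)>\ell\big),\qquad s_b:=\lim_{d\to\infty}\frac1{1+(1+\theta)\big(e^{2b/(1+\theta)}-1\big)}.\tag{2.1}$$

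In particular, $s_b=1/(1+2b)$ for $\beta>0$, and $s_b=e^{-2b}$ for $\theta=0$. The function $D_\ell$ is continuous and nondecreasing on $[0,1]$, with $D_\ell(0)=0$ and $D_\ell(1)=\sum_{j>\ell}\alpha_j^2$.

### 2.2 Learning Objective and Student Models

A *dictionary with budget* $B\ge0$ is a list of at most $e^B$ objects, chosen before $\mu$ is drawn. The student is credited with the best entry of its dictionary. Our lower bounds therefore apply to every selection rule.

**Student model I: KRR with a learned kernel.** Draw $x_1,\dots,x_n$ independently from $P_\mu$ and let $y_i=f_\mu(x_i)$. Fix $\lambda>0$. For a kernel $k$ with Gram matrix $K$, let $\hat f_k(x)=k(x,X)(K+\lambda I)^{-1}y$. Define

$$\mathcal R_{\rm ker}(n,B):=\inf_{\{k_i\}}\ \mathbb E\min_i\|\hat f_{k_i}-f_\mu\|^2_{L^2(P_\mu)},$$

where the infimum is over dictionaries of admissible kernels with budget $B$.

**Student model II: A network with learned features.** Define

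$$\mathcal R_{\rm NN}(N,B):=\inf_{\{V_i\}}\ \mathbb E_\mu\min_i\mathcal R(V_i,\mu),$$

where the infimum is over dictionaries of admissible spaces of dimension at most $N$, again with budget $B$.

This includes every network $\sum_{a=1}^N c_a\varphi_a(x;W)$ with admissible features whose trainable hidden parameters $W$ occupy at most $B/\log2$ bits. Its depth is unrestricted, and the $c_a$ are arbitrary real numbers. Frozen random weights cost nothing, since we may condition on them.

## 3 Kernel Ridge Regression with a Learned Kernel

### 3.1 Sharp Analysis of the Prediction Risk

**Theorem 3.** *Fix an integer $\ell\ge0$ and $\varepsilon,\lambda>0$, and let $B/m\to b\in[0,\infty)$.*

1. *If $n\le m^{\ell+1-\varepsilon}$, then $\liminf\mathcal R_{\rm ker}(n,B)\ge D_\ell(s_b)$.*
2. *If $n\gg m^\ell$, then $\limsup\mathcal R_{\rm ker}(n,B)\le D_\ell(s_b)$. When also $\beta>0$ and $n\asymp d$, this bound is achieved with the kernel selected using only $n$ additional unlabeled inputs.*

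Take $n\asymp d$ and $\beta\in(1-\frac1\ell,1-\frac1{\ell+1})$ with $\ell\ge1$. Both parts then apply. At $b=0$ the limit is $\sum_{j>\ell}\alpha_j^2$, which is the risk in [BES+23, Theorem 3]. For $b>0$, the theorem gives exactly how much of that risk kernel learning can remove.

**Corollary 4.** *Let $\sigma_*$ be a polynomial of degree $p\ge2$, let $\beta<1-1/p$, and let $n/d\to\psi\in(0,\infty)$. If $B/m\to b<\infty$, then for every $\psi$,*

$$\liminf\mathcal R_{\rm ker}(n,B)\ge\alpha_p^2s_b^p>0.$$

*If $B/m\to\infty$, then $\mathcal R_{\rm ker}(n,B)\to0$.*

The first claim is part 1 with $\ell=p-1$. The second follows from part 2 with $\ell=0$, by monotonicity in $B$ and by letting $b\to\infty$.

### 3.2 Intuition behind the Analysis

**The budget buys one noisy observation of the index.** Let $\beta>0$. The best of $e^B$ random unit vectors $u$ has $\langle u,\mu\rangle^2\approx2B/d$. The spike amplifies this small overlap, giving

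$$Y=\langle x,u\rangle\approx\sqrt{2b}\,z+\xi,$$

where $\xi$ is an independent standard Gaussian. The variance of $z$ given $Y$ is then approximately $s_b$.

**The readout fits a polynomial in what remains.** With $n\gg m^\ell$ samples, a product kernel learns functions of the form $\sum_{i\le\ell}g_i(Y)z^i$. Expand $h_j(z)$ in $Y$ and the residual $z-\mathbb E[z\mid Y]$. Its squared norm is spread over the degrees in the residual according to $\mathrm{Binomial}(j,s_b)$. The degrees above $\ell$ form the error.

## 4 Neural Networks with Learned Features

### 4.1 Matching Bounds on the Approximation Error

**Theorem 5.** *Fix an integer $\ell\ge0$ and $\varepsilon>0$, and let $B/m\to b\in[0,\infty)$.*

1. *If $N\le m^{\ell+1-\varepsilon}$, then $\liminf\mathcal R_{\rm NN}(N,B)\ge D_\ell(s_b)$.*
2. *If $N\gg m^\ell$, then $\limsup\mathcal R_{\rm NN}(N,B)\le D_\ell(s_b)$.*

The upper bound spends the whole budget on one direction, as in Section 3.2. The lower bound says that no other use of the budget does better. It follows from our main technical result.

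**Theorem 6.** *Fix an integer $\ell\ge0$, $b\ge0$ and $\varepsilon,\delta>0$. For all sufficiently large $d$, every admissible space $V$ with $\dim V\le m^{\ell+1-\varepsilon}$ satisfies*

$$\tau\big\{\mu:\ \mathcal R(V,\mu)<D_\ell(s_b)-\delta\big\}\le e^{-bm}.$$

This estimate also applies to real-valued hidden weights, with the budget measured by mutual information.

**Corollary 7.** *Let $V_W$ be spanned by at most $m^{\ell+1-\varepsilon}$ admissible features $\varphi_a(x;W)$, jointly Borel in $x$ and a random vector $W$. Suppose $I(\mu;W)\le(b+o(1))m$. If $c_0,\eta>0$ satisfy $D_\ell(s_{b'})\ge c_0-\eta b'$ for all $b'\ge0$, then*

$$\liminf\mathbb E\,\mathcal R(V_W,\mu)\ge c_0-\eta b.$$

**Remark.** *Scale invariance cannot be dropped when $\beta\ge1/2$. We have $\|x\|^2=(1+\theta)z^2+\chi^2_{d-1}$ with independent summands. For $\sigma_*=h_2$, the fixed space $\mathrm{span}\{1,\|x\|^2\}$ therefore has error $(d-1)/(d-1+(1+\theta)^2)$. When $\beta\ge1/2$, this stays bounded away from $D_0(1)=1$.*

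### 4.2 Intuition behind the Analysis

**Isoperimetry finds a direction that has not been learned.** Suppose $V$ works for a set of directions $\mu$ of measure $e^{-bm}$. Then half of all unit vectors $w$ lie within a known angle of some such $\mu$. Write $\mu=w\cos\phi+u\sin\phi$. The vector $u$ may depend on $w$ in an arbitrary way, but $w$ itself is spread over the sphere.

**Derivatives in that direction give nearly orthogonal tests.** We test the predictor against a function of $\langle x,w\rangle$ and $\langle x,u\rangle$ built from an $(\ell+1)$-st derivative in the first variable. Integration by parts shows that the tests for independent choices of $w$ are nearly orthogonal, whatever the vectors $u$ are. A space of dimension at most $m^{\ell+1-\varepsilon}$ misses almost all of them.

**A random subspace supplies a common norm.** Orthogonality requires one input law for all $w$. We obtain it by drawing $w$ and $x$ independently inside a random subspace of dimension $O(m)$. After averaging over that subspace, the law of $x$ given $w$ is at most $m^{\varepsilon/4}P_\mu$ outside a very rare event. The slack in the width absorbs this factor, so the limiting constant is unaffected.

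## 5 Examples: Comparing Width and Information

The table gives the optimal error for three links used in the experiments of [BES+23], with $s=s_b$.

| Width | $h_2$ | $h_3$ | $h_1+h_3$ |
|---|---|---|---|
| $1\ll N\le m^{1-\varepsilon}$ | $1-(1-s)^2$ | $1-(1-s)^3$ | $s+1-(1-s)^3$ |
| $m\ll N\le m^{2-\varepsilon}$ | $s^2$ | $3s^2-2s^3$ | $3s^2-2s^3$ |
| $m^2\ll N\le m^{3-\varepsilon}$ | $0$ | $s^3$ | $s^3$ |

For example, let $0<\beta<1/2$ and $n\asymp d$. The best learned admissible kernel for $h_2$ has limiting risk $(1+2b)^{-2}$. Below, $\sigma_*$ is a polynomial of degree $p>\ell$.

**Small budgets: the information exponent appears.** Let $k_\ell=\min\{j>\ell:\alpha_j\ne0\}$. Since $1-s_b\sim2b$ as $b\to0$, the gain from feature learning is

$$D_\ell(1)-D_\ell(s_b)\sim\binom{k_\ell}{\ell}\alpha_{k_\ell}^2(2b)^{k_\ell-\ell}.$$

For narrow networks, $k_0$ is the information exponent $k$, and the gain is asymptotic to $\alpha_k^2(2b)^k$. So $k$ controls the return on the first nats learned, under the best possible training rule.

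**Large budgets: width sets the price of accuracy.** As $s\to0$, we have $D_\ell(s)\sim C_\ell s^{\ell+1}$, where $C_\ell=\sum_j\binom j{\ell+1}\alpha_j^2$. As the desired limiting error $\delta$ tends to zero, the necessary and sufficient budget satisfies

$$b\sim\tfrac12(C_\ell/\delta)^{1/(\ell+1)}\quad\text{if }\beta>0,\qquad b\sim\frac{\log(1/\delta)}{2(\ell+1)}\quad\text{if }\theta=0.$$

## 6 Conclusion and Future Directions

For admissible representations, the effective dimension is the scale at which learned information starts to reduce the risk. Formula (2.1) gives the exact reduction for $m^\ell\ll N\le m^{\ell+1-\varepsilon}$.

We have not determined the limit at the critical widths $N\asymp m^\ell$, or for norm-dependent features when $\beta\ge1/2$. Our KRR bound does not cover ridgeless interpolation. The optimal dictionary is searched exhaustively, and we do not know whether gradient training can attain the same curve. With several spikes, the budget would also have to be divided among directions.

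# A Analysis of Kernel Ridge Regression

This appendix proves both upper bounds and reduces the KRR lower bound to Theorem 5(1). Appendix B uses only Section A.1 from it. Throughout, $\omega=x/\|x\|$.

## A.1 Spherical Caps and Gaussian Side Information

A coordinate $T$ of a uniform point on $\mathbb S^{d-1}$ has density $c_d(1-t^2)^{(d-3)/2}$, where $c_d\sim\sqrt{d/(2\pi)}$. Substitute $t^2=a^2+(1-a^2)v^2$ with $v\in[0,1]$. Then $1-t^2=(1-a^2)(1-v^2)$ and $dt\le(1-a^2)\,dv$, so

$$\mathbb P(|T|\ge a)\le(1-a^2)^{(d-1)/2}.\tag{A.1}$$

If $a\ge0$ is bounded away from one, integrating over $[a,a+1/d]$ gives

$$\mathbb P(|T|\ge a)\ge c\,d^{-1}(1-a^2)^{(d-1)/2}.\tag{A.2}$$

**Lemma 8.** *Let $(z,Y)$ be a nondegenerate centered Gaussian pair with $\mathrm{Var}(z)=1$ and $\mathrm{Var}(z\mid Y)=s$. Let $\mathcal P_\ell$ be the space of square-integrable variables of the form $\sum_{i\le\ell}g_i(Y)z^i$. Then $\mathcal P_\ell$ is closed, and the squared distance from $\sigma_*(z)$ to $\mathcal P_\ell$ is $D_\ell(s)$.*

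**Proof.** Write $z=\sqrt s\,\xi+\sqrt{1-s}\,Y'$, where $Y'$ is a unit-variance multiple of $Y$ and $\xi$ is an independent standard Gaussian. Then $\mathcal P_\ell$ is the closed span of the orthonormal variables $h_i(\xi)h_{i'}(Y')$ with $i\le\ell$ and $i'\ge0$. The claim follows from Parseval's identity and the addition formula

$$h_j(z)=\sum_{i=0}^j\Big[\tbinom ji s^i(1-s)^{j-i}\Big]^{1/2}h_i(\xi)h_{j-i}(Y').\qquad\square$$

## A.2 Construction of the Dictionary

Define $\mathcal R_{\rm ball}(\rho,B)$ in the same way as $\mathcal R_{\rm NN}$, replacing the spaces $V_i$ by balls $\{f\in\mathcal H_{k_i}:\|f\|^2_{\mathcal H_{k_i}}\le\rho\}$ of admissible kernels.

**Lemma 9.** *If $B/m\to b$ and $\rho\gg m^\ell$, then $\limsup\mathcal R_{\rm ball}(\rho,B)\le D_\ell(s_b)$.*

**Proof.** For a unit vector $u$, define the admissible kernel

$$k_u(x,x')=\exp\Big(-\frac d2\langle u,\omega-\omega'\rangle^2\Big)\cdot\frac1{\ell+1}\sum_{i=0}^\ell\langle\omega,\omega'\rangle^i.$$

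Draw $M=\lfloor e^B\rfloor$ independent uniform directions. Let $u$ be the one maximizing $|\langle u,\mu\rangle|$, and call the maximum $a$. Since $k_u=k_{-u}$, we may assume $\langle u,\mu\rangle=a$.

Consider $-\frac{d-1}{2m}\log(1-a^2)$. For $b'>b$, it exceeds $b'$ with probability at most $Me^{-b'm}\to0$, by (A.1). For $0<b'<b$, it is below $b'$ with probability at most $\exp(-cMe^{-b'm}/d)\to0$, by (A.2). It therefore converges to $b$ in probability, which gives

$$\frac{(1+\theta)a^2}{1-a^2}\longrightarrow\frac1{s_b}-1\quad\text{in probability}.\tag{A.3}$$

Under $P_\mu$,

$$\langle x,u\rangle=\sqrt{1+\theta}\,a\,z+\sqrt{1-a^2}\,\xi,$$

where $z,\xi$ are independent standard Gaussians. By (A.3), both coefficients converge to constants. Let $Y$ be the combination of $z,\xi$ with these limiting coefficients. Then $\mathrm{Var}(z\mid Y)=s_b$.

Let $\mathcal H_0$ be the Hilbert space of the kernel $e^{-(y-y')^2/2}$ on $\mathbb R$. It is a dense subspace of $C_0(\mathbb R)$. Hence the variables $\sum_{i\le\ell}g_i(Y)z^i$ with $g_i\in\mathcal H_0$ are dense in $\mathcal P_\ell$. Indeed, an element $H\in\mathcal P_\ell$ orthogonal to all of them satisfies $\mathbb E[Hz^i\mid Y]=0$ for $i\le\ell$, and so vanishes.

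Given $\delta>0$, Lemma 8 now provides fixed $g_i\in\mathcal H_0$ with

$$\mathbb E\Big(\sigma_*(z)-\sum_{i\le\ell}g_i(Y)z^i\Big)^2\le D_\ell(s_b)+\delta.$$

Set

$$f(x)=\sum_{i\le\ell}g_i\big(\sqrt d\,\langle\omega,u\rangle\big)\big(\sqrt m\,\langle\omega,\mu\rangle\big)^i.$$

The sum and product rules for kernels give, for large $d$,

$$\|f\|_{\mathcal H_{k_u}}^2\le(\ell+1)\sum_{i\le\ell}\|g_i\|^2_{\mathcal H_0}m^i\le\rho.$$

The two arguments in $f$ equal $\langle x,u\rangle$ and $z$, each multiplied by $\sqrt d/\|x\|$. This factor tends to one in probability because $\theta=o(d)$. Each of its moments is bounded for large $d$, because $\|x\|^2$ dominates a $\chi^2_{d-1}$ variable. As the $g_i$ are bounded and continuous, $\|f-f_\mu\|^2_{L^2(P_\mu)}\le D_\ell(s_b)+2\delta$ with probability tending to one.

On the remaining event, the zero function has error $\|\sigma_*\|^2_{L^2(\gamma)}$. Averaging over $\mu$ and the directions yields a deterministic dictionary with error at most $D_\ell(s_b)+2\delta+o(1)$. $\square$

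**Lemma 10.** *For all $N,\rho,B$,*

$$\mathcal R_{\rm NN}(N,B)^{1/2}\le\mathcal R_{\rm ball}(\rho,B)^{1/2}+\sqrt{2\rho/N}.$$

**Proof.** Let $(e_j)$ be an orthonormal basis of $\mathcal H_k$, and let $G_{aj}$ be independent standard Gaussians. For $a\le N$, set $\varphi_a(x)=\sum_jG_{aj}e_j(x)$, with value zero wherever the series diverges. These functions are admissible. For each $x$, the series converges almost surely, since $\sum_je_j(x)^2\le1$.

For $f=\sum_jf_je_j$, put

$$\tilde f=\frac1N\sum_{a=1}^N\Big(\sum_jG_{aj}f_j\Big)\varphi_a.$$

Then $\tilde f(x)$ has mean $f(x)$ and variance $(\|f\|^2_{\mathcal H_k}k(x,x)+f(x)^2)/N\le2\|f\|^2_{\mathcal H_k}/N$.

Apply this construction to each kernel in a dictionary. For each $\mu$, use the space built from the ball that is best for $\mu$. Minkowski's inequality bounds the error averaged over the Gaussians, and some realization is at least as good as this average. $\square$

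**Proof of Theorem 5(2).** Choose $m^\ell\ll\rho\ll N$ and combine Lemmas 9 and 10. $\square$

## A.3 Analysis of Prediction Risk

**Lemma 11** (after [Zha03]). *If $k(x,x)\le\zeta$, then for each $\mu$ and each $f\in\mathcal H_k$,*

$$\mathbb E\|\hat f_k-f_\mu\|^2_{L^2(P_\mu)}\le(1+\zeta/\lambda)^2\Big(\|f-f_\mu\|^2_{L^2(P_\mu)}+\frac{\lambda\|f\|^2_{\mathcal H_k}}{n+1}\Big).$$

**Proof.** Fit KRR to $n+1$ samples, with training residuals $r_i$. By block inversion, the $i$-th leave-one-out residual is $r_i/(\lambda[(K+\lambda I)^{-1}]_{ii})$. Since $[(K+\lambda I)^{-1}]_{ii}\ge1/(\zeta+\lambda)$, its absolute value is at most $(1+\zeta/\lambda)|r_i|$. Optimality of KRR gives

$$\sum_ir_i^2\le\sum_i(y_i-f(x_i))^2+\lambda\|f\|^2_{\mathcal H_k}.$$

Take expectations and use exchangeability. $\square$

**Proof of Theorem 3.** *Part 1.* Every kernel satisfies $\|\hat f_k\|^2_{\mathcal H_k}\le\|y\|^2/\lambda$. By Markov's inequality, the right side is at most $\rho=m^{\ell+1-3\varepsilon/4}$ with probability $1-o(1)$. The error of a ball is at most $\|\sigma_*\|^2_{L^2(\gamma)}$, so

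$$\mathcal R_{\rm ker}(n,B)\ge\mathcal R_{\rm ball}(\rho,B)-o(1).$$

Apply Lemma 10 with $N=\lfloor m^{\ell+1-\varepsilon/2}\rfloor$, followed by Theorem 5(1).

*Part 2.* Choose $m^\ell\ll\rho\ll n$ and multiply the kernels of Lemma 9 by $\zeta=\sqrt{\rho/n}\to0$. The approximating functions then have squared norm at most $\rho/\zeta=o(n)$. Lemma 11 gives the upper bound.

Finally, let $\beta>0$ and $n\asymp d$. The matrix of additional inputs has the form $\sqrt\theta\,g\mu^\top+G$, with $g$ and $G$ standard Gaussian. Here $\|g\|^2/n\to1$ and $\|G\|_{\rm op}=O_{\mathbb P}(\sqrt d)$. Its top right singular vector $\hat\mu$ therefore satisfies $|\langle\hat\mu,\mu\rangle|\to1$ in probability.

Select the direction $u$ maximizing $|\langle u,\hat\mu\rangle|$. The law of the random dictionary is invariant under rotations fixing $\hat\mu$. Hence

$$\langle u,\mu\rangle=\langle u,\hat\mu\rangle\langle\hat\mu,\mu\rangle+O_{\mathbb P}(d^{-1/2}).$$

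Since $\theta=o(d)$, (A.3) still holds for $a=|\langle u,\mu\rangle|$. Given $\mu$, the selected kernel is independent of the labeled sample, so the rest of the argument is unchanged. $\square$

# B Analysis of Learned Features

Sections B.1–B.4 prove Theorem 6. Write $r=\ell+1$, and assume without loss of generality that $\varepsilon\le1$.

## B.1 A Dimension Bound with Exceptional Entries

Arbitrary features may be enormous on rare inputs. We need a version of the dimension argument that ignores those inputs.

**Lemma 12.** *Let $v,x$ be independent random elements, and let $\mathcal T$ be a measurable set of pairs. Let $F,H$ be measurable functions of $(v,x)$ such that:*

- *all functions $F(v,\cdot)$ lie in one linear space of dimension at most $N$, and $\mathbb E[\mathbf 1_{\mathcal T}F^2]<\infty$;*
- *$|H|\le C_0$, and $\mathbb E_{v,v'}\big(\mathbb E_x[H(v,x)H(v',x)]\big)^2\le\Gamma$, where $v'$ is an independent copy of $v$.*

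*Then, for every integer $L\ge1$,*

$$\big|\mathbb E[\mathbf 1_{\mathcal T}FH]\big|^2\le\mathbb E[\mathbf 1_{\mathcal T}F^2]\Big(\sqrt{N(\Gamma+C_0^4/L)}+C_0^2L\,\mathbb P(\mathcal T^c)\Big).$$

**Proof.** Draw independent copies $x_1,\dots,x_L$ of $x$, and use the inner product $\langle f,g\rangle_L=L^{-1}\sum_if(x_i)g(x_i)$. Let $\Pi$ be the orthogonal projection onto the evaluation vectors of the given linear space. It has rank at most $N$ and does not depend on $v$. Write $\tilde F_v=(\mathbf 1_{\mathcal T}F)(v,\cdot)$ and $H_v=H(v,\cdot)$.

If all pairs $(v,x_i)$ lie in $\mathcal T$, then $|\langle\tilde F_v,H_v\rangle_L|\le\|\tilde F_v\|_L\|\Pi H_v\|_L$. The complementary event has probability at most $L\,\mathbb P(\mathcal T^c)$. On it we use the bound $C_0\|\tilde F_v\|_L$. Cauchy–Schwarz gives

$$\big|\mathbb E[\mathbf 1_{\mathcal T}FH]\big|^2\le\mathbb E[\mathbf 1_{\mathcal T}F^2]\big(\mathbb E\|\Pi H_v\|_L^2+C_0^2L\,\mathbb P(\mathcal T^c)\big).$$

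For fixed sample points, let $S=\mathbb E_v[H_v\otimes H_v]$. Then

$$\mathbb E_v\|\Pi H_v\|_L^2=\operatorname{tr}(\Pi S)\le\sqrt N\,\|S\|_{\rm HS},\qquad\|S\|_{\rm HS}^2=\mathbb E_{v,v'}\langle H_v,H_{v'}\rangle_L^2.$$

The last quantity has expectation at most $\Gamma+C_0^4/L$ over the sample points. Jensen's inequality completes the proof. $\square$

## B.2 Isoperimetry and the Test Function

Theorem 6 is trivial for $b=0$. Suppose it fails for some $b>0$. Then $\Delta:=D_\ell(s_b)-\delta>0$, and along a subsequence there are admissible spaces $V$ of dimension $N\le m^{r-\varepsilon}$ such that

$$\mathcal G:=\{\mu:\mathcal R(V,\mu)<\Delta\}\quad\text{satisfies}\quad\tau(\mathcal G)>e^{-bm}.$$

**Enlarging $\mathcal G$.** We use Lévy's isoperimetric inequality [Led01, Section 2.1]: if a closed subset of the sphere has at least the measure of a cap, then the same is true of their open geodesic neighborhoods of any given radius.

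Define $\phi_0\in(0,\pi/2)$ by $\cos^{d-1}\phi_0=e^{-bm}$. By (A.1), the cap $\{w:w_1\ge\sin\phi_0\}$ has measure at most $e^{-bm}$. Its $\phi_0$-neighborhood is a hemisphere. Applying the inequality to the closure of $\mathcal G$, we find that the open $\phi_0$-neighborhood of $\mathcal G$ has measure at least $1/2$.

Enumerate a countable dense subset of $\mathcal G$. For $w$ in this neighborhood, let $\mu(w)$ be the first listed point whose angle $\phi_w$ to $w$ is less than $\phi_0$. Discard the null set on which $\phi_w=0$, and write

$$\mu(w)=w\cos\phi_w+u(w)\sin\phi_w,\qquad u(w)\perp w,\quad\|u(w)\|=1.$$

Put $t_w=(1+\theta)\tan^2\phi_w$. Since $(1+\theta)\tan^2\phi_0\to1/s_b-1$, we have $t_w\le\bar t:=1/s_b$ for large $d$.

Divide $[0,\bar t\,]$ into $\lceil\log d\rceil$ equal intervals, and keep those $w$ for which $t_w$ lies in the most likely interval. After passing to a further subsequence, we obtain Borel sets $\mathcal W$ with

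$$\tau(\mathcal W)\ge\frac1{2\lceil\log d\rceil},\qquad\sup_{w\in\mathcal W}|t_w-t|\to0\quad\text{for some }t\le\frac1{s_b}-1.\tag{B.1}$$

For $w\in\mathcal W$, choose $F_w\in V$, depending only on $\mu(w)$, such that

$$\|F_w-f_{\mu(w)}\|^2_{L^2(P_{\mu(w)})}<\Delta.\tag{B.2}$$

In particular, $\|F_w\|_{L^2(P_{\mu(w)})}\le2\|\sigma_*\|_{L^2(\gamma)}$. For $w\notin\mathcal W$, set $F_w=0$ and let $u(w)$ be any Borel choice of a unit vector orthogonal to $w$.

**Coordinates in the plane of $w$ and $u(w)$.** Fix $w\in\mathcal W$ and write $\phi=\phi_w$. Under $P_{\mu(w)}$,

$$\begin{aligned}Z_0&:=\frac{\langle x,w\rangle}{\sqrt{1+\theta}}=z\cos\phi-\frac{\xi\sin\phi}{\sqrt{1+\theta}},\\ Y_0&:=\langle x,u(w)\rangle=\sqrt{1+\theta}\,z\sin\phi+\xi\cos\phi,\end{aligned}\tag{B.3}$$

where $z$ is the index in (1.1) and $\xi$ is an independent standard Gaussian. This linear map has determinant one. Thus $(Z_0,Y_0)$ has density $\nu_w=e^{-q_w/2}/(2\pi)$, where

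$$q_w(Z,Y)=(1+\theta\sin^2\phi)Z^2-\frac{2\theta\sin\phi\cos\phi}{\sqrt{1+\theta}}ZY+\Big(1-\frac{\theta\sin^2\phi}{1+\theta}\Big)Y^2.\tag{B.4}$$

Also $\mathrm{Var}(z\mid Y_0)=1/(1+t_w)$.

By (B.1), all coefficients in (B.3) and (B.4) converge uniformly on $\mathcal W$. Let $\nu$ be the limiting nondegenerate Gaussian density. Under $\nu$, the index is $z=c_1Z+c_2Y$ with $c_1>0$, and $\mathrm{Var}(z\mid Y)=1/(1+t)\ge s_b$.

**Choosing the test function.** In $L^2(\nu)$, consider the linear space

$$\{\nu^{-1}\partial_Z^r\Xi:\ \Xi\in C_c^\infty(\mathbb R^2)\}.$$

A function is orthogonal to this space exactly when its $r$-th distributional derivative in $Z$ vanishes. Equivalently, it is a polynomial of degree at most $\ell$ in $Z$ for almost every $Y$. Since $c_1>0$, these functions form the space $\mathcal P_\ell$ of Lemma 8. The displayed space is therefore dense in $\mathcal P_\ell^\perp$.

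By Lemma 8, the squared distance from $\sigma_*(z)$ to $\mathcal P_\ell$ is at least $D_\ell(s_b)>\Delta$. We can thus fix $\Xi$, independent of $d$, such that $\Psi:=\nu^{-1}\partial_Z^r\Xi$ satisfies

$$\mathbb E_\nu\Psi^2=1,\qquad\mathbb E_\nu[\Psi\,\sigma_*(z)]>\sqrt\Delta.\tag{B.5}$$

## B.3 Comparison with a Random Subspace

If $\beta=0$, set $\kappa=1+\theta$. If $\beta>0$, let $\kappa\ge1$ be a large constant, chosen in Lemma 13. Put $d'=\lceil\kappa m\rceil$, so that $d'\le d$ for large $d$.

Draw the following independently:

- a Haar-distributed isometry $U:\mathbb R^{d'}\to\mathbb R^d$;
- a uniform unit vector $v\in\mathbb R^{d'}$;
- a Gaussian vector $g\sim\mathcal N(0,I_{d'})$;
- a radius $R>0$ with $R^2\sim\chi_d^2$.

Set

$$w=Uv,\qquad\omega=Ug/\|g\|,\qquad x=R\omega.\tag{B.6}$$

Then $w\sim\tau$. Given $(v,w)$, the restriction of $U$ to $v^\perp$ is a Haar isometry into $w^\perp$. Given $w$, we therefore have $\omega=Tw+\sqrt{1-T^2}\,e$. Here $T$ is a coordinate of a uniform point on $\mathbb S^{d'-1}$, and $e$ is an independent uniform unit vector in $w^\perp$.

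Let $Q_w$ be the law of $x$ given $w$. Define

$$Z=\sqrt m\,\langle\omega,w\rangle,\qquad Y=\sqrt d\,\langle\omega,u(w)\rangle,\qquad\nu^\kappa(Z,Y)=\frac{\sqrt\kappa}{2\pi}e^{-(\kappa Z^2+Y^2)/2},$$

and

$$\mathcal T_w=\big\{|Z|\le\log d,\ \ Y^2\le3(r+1)\log d,\ \ \big|\|x\|^2-d\big|\le\sqrt d\log d\big\}.$$

When $\beta\ge1/2$, the functions in $V$ depend only on $\omega$. In that case we omit the last condition in $\mathcal T_w$, and $dQ_w/dP_{\mu(w)}$ denotes the density ratio of the two laws of $\omega$.

**Lemma 13.** *Uniformly in $w$, we have $Q_w(\mathcal T_w^c)=O(d^{-r-1})$. Uniformly over $w\in\mathcal W$ and on $\mathcal T_w$,*

$$\frac{dQ_w}{dP_{\mu(w)}}=(1+o(1))\frac{\nu^\kappa(Z,Y)}{\nu_w(Z,Y)}.\tag{B.7}$$

*The constant $\kappa$ can be chosen so that this ratio is at most $m^{\varepsilon/4}$ there for all large $d$.*

**Proof.** *The exceptional set.* By (A.1), applied in $w^\perp$, the condition on $Y$ fails with probability at most $d^{-r-1}$ for large $d$. By (A.1) in dimension $d'$ and the chi-square tail bound, the other conditions fail with probability $O(e^{-c\log^2d})$.

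*The direction.* Let $\Sigma$ be the covariance of $P_{\mu(w)}$ and put $A=\omega^\top\Sigma^{-1}\omega$. In polar coordinates under $P_{\mu(w)}$, the direction $\omega$ has density $(1+\theta)^{-1/2}A^{-d/2}$ with respect to $\tau$. Given $\omega$, we have $A\|x\|^2\sim\chi_d^2$. Under $Q_w$, the density of $\omega$ is $(c_{d'}/c_d)(1-Z^2/m)^{(d'-d)/2}$.

Split $\omega$ into its components in and orthogonal to the plane of $w$ and $u(w)$. This gives

$$A=1-\frac{Z^2}m+\frac{q_w(Z,Y)-Y^2}d.$$

The ratio of the directional densities is therefore

$$\frac{c_{d'}\sqrt{1+\theta}}{c_d}\Big(1-\frac{Z^2}m\Big)^{d'/2}\Big(1+\frac{q_w(Z,Y)-Y^2}{d\,(1-Z^2/m)}\Big)^{d/2}.$$

The first factor tends to $\sqrt\kappa$, and $q_w$ has bounded coefficients. On $\mathcal T_w$, the logarithm of the product of the other two factors is

$$\tfrac12\big(q_w(Z,Y)-\kappa Z^2-Y^2\big)+O(m^{-1}\log^4d).$$

This proves (B.7) for the directions.

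*The radius, when $\beta<1/2$.* The conditional densities of the radius contribute the further factor $A^{-d/2}e^{-(1-A)\|x\|^2/2}$. On $\mathcal T_w$ we have $|1-A|=O(m^{-1}\log^2d)$. The logarithm of this factor is thus

$$-\tfrac12(1-A)(\|x\|^2-d)+O\big(d(1-A)^2\big)=o(1),$$

because $m/\sqrt d$ grows polynomially.

*The upper bound.* If $\beta=0$, then

$$q_w-\kappa Z^2-Y^2=-\theta\Big(Z\cos\phi+\frac{Y\sin\phi}{\sqrt{1+\theta}}\Big)^2\le0,$$

so the ratio is bounded. If $\beta>0$ and $\kappa>1+\bar t$, then (B.4) gives

$$q_w-\kappa Z^2-Y^2\le-(\kappa-1-\bar t\,)Z^2+2\sqrt{\bar t}\,|ZY|\le\frac{\bar t\,Y^2}{\kappa-1-\bar t}.$$

On $\mathcal T_w$, the ratio is at most $2\sqrt\kappa\,d^{\,3(r+1)\bar t/(2(\kappa-1-\bar t))}$. Choose $\kappa$ so that this exponent is below $\varepsilon(1-\beta)/4$. $\square$

## B.4 The Predictor Is Nearly Orthogonal to the Test

Set $\Lambda:=\partial_Z^r\Xi/\nu^\kappa$. This is a fixed smooth function with compact support.

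**Lemma 14.** *Under (B.6),*

$$\big|\mathbb E\big[\mathbf 1_{\mathcal T_w}F_w(x)\Lambda(Z,Y)\big]\big|\le Cm^{-\varepsilon/8}.$$

**Proof.** By Lemma 13 and (B.2),

$$\mathbb E[\mathbf 1_{\mathcal T_w}F_w(x)^2]\le Cm^{\varepsilon/4}.\tag{B.8}$$

*Step 1: Gaussian coordinates.* Let $\hat u_v=U^\top u(Uv)/\|U^\top u(Uv)\|$. This vector is defined almost surely and is orthogonal to $v$. Put

$$H_v(g)=\Lambda\big(\langle g,v\rangle/\sqrt\kappa,\ \langle g,\hat u_v\rangle\big).$$

The pair $(Z,Y)$ is obtained by multiplying these two arguments by

$$a_1=\frac{\sqrt{\kappa m}}{\|g\|},\qquad a_2=\frac{\sqrt d\,\|U^\top u(w)\|}{\|g\|}.$$

Since $\Lambda$ is smooth and compactly supported,

$$|\Lambda(Z,Y)-H_v(g)|\le C\min\{1,\ |\log a_1|+|\log a_2|\}.$$

Given $w$, the variable $\|U^\top u(w)\|^2$ is the squared norm of the projection of a unit vector in $\mathbb R^{d-1}$ onto a uniform $(d'-1)$-dimensional subspace. It has mean $(d'-1)/(d-1)$ and variance $O(d'/d^2)$. Hence $d\|U^\top u(w)\|^2/d'$ and $\|g\|^2/d'$ both have mean squared deviation $O(1/m)$ from one. Using $\min\{1,|\log a|\}\le2|a-1|$ and $\kappa m/d'=1+O(1/m)$, we obtain

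$$\mathbb E\big(\Lambda(Z,Y)-H_v(g)\big)^2\le C/m.\tag{B.9}$$

*Step 2: Near-orthogonality.* Fix $U,v,v'$. The two arguments of $H_v$ have joint density $\nu^\kappa$. They are independent of the component $g_\perp$ of $g$ orthogonal to $v$ and $\hat u_v$. Integrating by parts $r$ times,

$$\begin{aligned}\mathbb E_g[H_vH_{v'}]&=\iint\partial_1^r\Xi(\zeta,y)\ \mathbb E\,H_{v'}(\sqrt\kappa\,\zeta v+y\hat u_v+g_\perp)\,d\zeta\,dy\\&=(-\sqrt\kappa)^r\iint\Xi(\zeta,y)\ \mathbb E\,(\partial_v^rH_{v'})(\sqrt\kappa\,\zeta v+y\hat u_v+g_\perp)\,d\zeta\,dy,\end{aligned}$$

where $\partial_v$ denotes differentiation in the direction $v$. By the chain rule,

$$|\partial_v^rH_{v'}|\le C\big(|\langle v,v'\rangle|+|\langle v,\hat u_{v'}\rangle|\big)^r.$$

Now let $v,v'$ be independent and uniform, with $U$ fixed. Then $v$ is independent of $(v',\hat u_{v'})$. The $2r$-th moment of a coordinate of $v$ is $O(d'^{-r})$, so

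$$\mathbb E_{v,v'}\big(\mathbb E_g[H_vH_{v'}]\big)^2\le Cm^{-r},\tag{B.10}$$

with $C$ independent of $U$.

*Step 3: The dimension bound.* Given $U$, the variables $v$ and $(g,R)$ are independent. The functions $(g,R)\mapsto F_{Uv}(RUg/\|g\|)$ lie in one space of dimension at most $N$. Apply Lemma 12 conditionally on $U$, with $L=d^r$. Then average over $U$ using Cauchy–Schwarz. Together with (B.8), (B.10) and Lemma 13, this gives

$$\big|\mathbb E[\mathbf 1_{\mathcal T_w}F_wH_v]\big|^2\le Cm^{\varepsilon/4}\big(\sqrt{N/m^r}+1/d\big)\le Cm^{-\varepsilon/4}.$$

By (B.8) and (B.9), replacing $H_v$ by $\Lambda(Z,Y)$ changes the expectation by at most $Cm^{\varepsilon/8-1/2}$. $\square$

**Proof of Theorem 6.** For $w\in\mathcal W$, define

$$\Psi_w=\mathbf 1_{\mathcal T_w}\Lambda(Z,Y)\frac{dQ_w}{dP_{\mu(w)}}.$$

Lemma 14 and (B.1) give

$$\frac1{\tau(\mathcal W)}\int_{\mathcal W}\mathbb E_{P_{\mu(w)}}[\Psi_wF_w]\,d\tau(w)=O(m^{-\varepsilon/8}\log d)\longrightarrow0.\tag{B.11}$$

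On the support of $\Xi$, the ratio $\nu/\nu_w$ tends to one uniformly. By (B.7),

$$\Psi_w=(1+o(1))\,\mathbf 1_{\mathcal T_w}\Psi(Z,Y)$$

uniformly. In particular, the functions $\Psi_w$ are uniformly bounded.

Under $P_{\mu(w)}$, we have $(Z,Y)=(Z_0,Y_0)\sqrt d/\|x\|$, and $\sqrt d/\|x\|\to1$ in probability. Moreover, $P_{\mu(w)}(\mathcal T_w)\to1$. For the radial condition, this uses $\|x\|^2-d=O_{\mathbb P}(\sqrt d+\theta)$ and $\beta<1/2$.

Couple all the pairs $(Z_0,Y_0)$ through the same $z,\xi$ in (B.3). Then $\Psi_w$ converges in $L^2$ to $\Psi$ evaluated at the limiting pair, uniformly over $w\in\mathcal W$. Consequently,

$$\mathbb E_{P_{\mu(w)}}\Psi_w^2\to1,\qquad\mathbb E_{P_{\mu(w)}}[\Psi_wf_{\mu(w)}]\to\mathbb E_\nu[\Psi\sigma_*(z)],\tag{B.12}$$

again uniformly. By (B.2) and Cauchy–Schwarz,

$$\mathbb E_{P_{\mu(w)}}\big[\Psi_w(f_{\mu(w)}-F_w)\big]\le\sqrt\Delta\,\big(\mathbb E_{P_{\mu(w)}}\Psi_w^2\big)^{1/2}.$$

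Average over $\mathcal W$ and use (B.11) and (B.12). We obtain $\mathbb E_\nu[\Psi\sigma_*(z)]\le\sqrt\Delta$, which contradicts (B.5). $\square$

## B.5 From One Feature Space to a Learned Representation

**Proof of Theorem 5(1).** Fix $b'>b$ and $\delta>0$. By Theorem 6 and a union bound, every dictionary satisfies

$$\tau\Big\{\mu:\min_i\mathcal R(V_i,\mu)<D_\ell(s_{b'})-\delta\Big\}\le e^{B-b'm}\longrightarrow0.$$

Thus $\liminf\mathcal R_{\rm NN}(N,B)\ge D_\ell(s_{b'})-\delta$. Let $b'\downarrow b$ and $\delta\downarrow0$. $\square$

**Proof of Corollary 7.** Put $S(W,\mu)=(c_0-\mathcal R(V_W,\mu))/\eta$, so that $S\le c_0/\eta$. Fix $\delta>0$ and let $J=\lceil c_0/(\eta\delta)\rceil$.

If $S>(j+1)\delta$, then $\mathcal R(V_W,\mu)<D_\ell(s_{j\delta})-\eta\delta$. For large $d$, every fixed $W$ and every $0\le j\le J$, Theorem 6 therefore gives

$$\tau\{\mu:S(W,\mu)>(j+1)\delta\}\le e^{-j\delta m}.$$

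Splitting the range of $S$ into intervals of length $\delta$, we obtain

$$\int e^{mS(W,\mu)}\,d\tau(\mu)\le(J+2)e^{2\delta m}.$$

Apply the inequality $\mathbb E_P[h]\le\mathrm{KL}(P\|Q)+\log\mathbb E_Qe^h$ with $h=mS$, taking $P$ to be the joint law of $(W,\mu)$ and $Q$ the product of its marginals. It yields

$$m\,\mathbb ES\le I(\mu;W)+2\delta m+\log(J+2).$$

Divide by $m$, let $d\to\infty$, and then let $\delta\downarrow0$. $\square$
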